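\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Pac}{\mathcal{P}_{ac}}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\title{Necessity of Optimal Transport in Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Many domain adaptation (DA) methods map the source distribution onto the target one and carry the labels along. Optimal transport (OT) is the usual way to choose the map, and existing theory shows when this choice is sufficient. We show that it is necessary. Call a rule for choosing maps \emph{consistent} if the map it selects remains its choice on every subpopulation. This notion involves no cost and no optimization. We prove three results in every dimension $d\ge2$: (i) a consistent rule that is continuous in the target, and that splits the source between two target points along connected $C^1$ hypersurfaces with continuously varying normals, is OT for an essentially unique cost; (ii) without any smoothness assumption, the consistent and continuous rules that commute with translations of each domain are exactly quadratic OT after a linear change of features; (iii) for every consistent and continuous rule, passing through an intermediate domain can reverse all labels. The first result is a converse to the Brenier--Gangbo--McCann theorem. Its analogue on finite spaces is false.
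\end{abstract}

\section{Introduction}
A classifier trained on one population often has to be used on another. Domain adaptation (DA) studies this situation when labels are available only for the first population, called the source. A common strategy is to find a map that sends the source distribution to the target one, and to transfer the labels along it. The data do not determine this map. Two distributions with densities are related by infinitely many maps, which transfer labels in incompatible ways. Every method of this kind therefore contains a rule for selecting one of them.

Courty et al.~\cite{courty} proposed to make the selection by optimal transport (OT). Redko, Habrard and Sebban~\cite{redko} gave this choice a theoretical basis by bounding the target error in terms of the source error, a Wasserstein distance and a joint error $\lambda$. They pointed out that a coupling may align the marginals and still exchange the classes. They also suggested building algorithms on other couplings, such as that of Knothe and Rosenblatt. The distance term cannot decide between these alternatives, because it vanishes after \emph{any} exact transport. The underlying question thus remains: is OT one convenient rule among many, or is it forced?

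We show that it is forced by a requirement natural to learning theory. If a rule identifies the true shift for one population, it should identify the same shift for every subpopulation. We call this consistency. Our contributions are as follows. (i) A consistent and stable rule with regular two-point decision boundaries is the OT rule of some cost, which is unique up to normalization. No symmetry is assumed, and the admissible costs are characterized exactly. (ii) For rules that commute with translations of each domain, regularity is automatic and the cost is $\|x-Ay\|^2$. This gives a characterization of the Brenier map that mentions neither costs, nor convexity, nor monotonicity. For regular rules, invariance under similarities singles out the costs $\pm\|x-y\|^p$. (iii) With several domains, no consistent and stable rule is independent of the route taken.

Section 2 gives the definitions. Section 3 proves the characterizations, with two technical proofs deferred to the Supplementary material. Section 4 treats several domains, Section 5 compares the results with earlier work, and Section 6 concludes.

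\section{Definitions and notations}
Throughout, $\Omega\subseteq\R^d$ is open and connected, and $d\ge2$. We write $\Pc$ for the probability measures with compact support in $\Omega$, $\Pac$ for those having a density, and $T_\#\mu$ for the image of $\mu$ under $T$.

\subsection{Optimal transport}
\begin{definition}
A continuous cost $c:\Omega\times\Omega\to\R$ is \emph{regular} if $\nabla_xc$ exists and is continuous, $y\mapsto\nabla_xc(x,y)$ is injective for each $x$, and the level sets of $c(\cdot,y)-c(\cdot,y')$ are connected for $y\ne y'$. Two costs are \emph{equivalent}, written $c'\sim c$, if $c'(x,y)=\kappa c(x,y)+f(x)+g(y)$ with $\kappa>0$.
\end{definition}
The injectivity is the usual twist condition. On $\R^d$, every cost $h(x-y)$ with $h$ strictly convex and $C^1$ is regular. Indeed, $h(z+e)-h(z)$ increases strictly along each line parallel to $e$, with limits that do not depend on the line, so its level sets are graphs over $e^\perp$. This covers $\|x-y\|^p$ for $p>1$ and the smoothed distances $\sqrt{\varepsilon+\|x-y\|^2}$. Regularity is preserved under $C^1$ diffeomorphisms applied to either variable.

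We recall the classical theory~\cite{brenier,gangbo,villani}. Let $c$ be regular, $\mu\in\Pac$ and $\nu\in\Pc$, and minimize $\int c\,d\gamma$ over the couplings $\gamma$ of $\mu$ and $\nu$. By Kantorovich duality, there is a continuous $\psi$ such that every optimal coupling is concentrated on the pairs with
\begin{equation}\label{dual}
y\in\arg\min_{z\in\operatorname{supp}\nu}\;\{c(x,z)-\psi(z)\}.
\end{equation}
Conversely, a coupling that satisfies \eqref{dual} for some $\psi$ is optimal. The minimum in \eqref{dual} is locally Lipschitz in $x$. Where it is differentiable, its gradient is $\nabla_xc(x,y)$, which determines $y$. So the optimal coupling is unique and is induced by a map. We call the assignment of this map to $(\mu,\nu)$ the \emph{OT rule} of $c$.

\subsection{Domain adaptation and transport rules}
\begin{definition}
A \emph{rule} assigns to each $\mu\in\Pac$ and $\nu\in\Pc$ a Borel map $T_{\mu,\nu}$, defined $\mu$-a.e., that sends $\mu$ to $\nu$. The rule is
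\begin{itemize}
\item \emph{consistent} if $T=T_{\mu,\nu}$ and $\mu'\ll\mu$ imply $T_{\mu',T_\#\mu'}=T$ $\mu'$-a.e.;
\item \emph{stable} if $T_{\mu,\nu_k}\to T_{\mu,\nu}$ in $\mu$-measure whenever $\nu_k\to\nu$ weakly, with supports in a common compact subset of $\Omega$.
\end{itemize}
\end{definition}
To interpret consistency, suppose that an unknown shift $g$ relates the domains, so that $\mu_T=g_\#\mu_S$ and the labeling functions satisfy $f_S=f_T\circ g$. If the selected map $T$ equals $g$, then the target error of every hypothesis $h$ equals the source error of $h\circ T$. If it does not, some labeling by a half-space is transferred incorrectly. An inconsistent rule is exactly one that recovers some shift on some population and fails to recover it on a reweighted subpopulation.

\begin{remark}\label{ident}
Let $\mathcal G$ be a class of candidate shifts such that, for all $\mu$ and $\nu$, exactly one member of $\mathcal G$ sends $\mu$ to $\nu$, up to $\mu$-null sets. Selecting this member is a consistent rule. Our results therefore apply to shift models that are identifiable and can explain every pair of domains.
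\end{remark}

The last property concerns only targets made of two points.
\begin{definition}
A rule is \emph{regular} if for all $y\ne y'$ there is a \emph{score} $u_{yy'}\in C^1(\Omega)$, with connected level sets and no critical point, such that:
\begin{itemize}
\item whenever $\nu$ is carried by $\{y,y'\}$, the map $T_{\mu,\nu}$ sends some sublevel set of $u_{yy'}$ to $y$ and its complement to $y'$;
\item the normal $n_{yy'}(x)=\nabla u_{yy'}(x)/\|\nabla u_{yy'}(x)\|$ is continuous in $(x,y,y')$.
\end{itemize}
\end{definition}
Testing on two small balls shows that two scores for the same pair order $\Omega$ in the same way. So $n_{yy'}$ depends only on the rule, and we may take $u_{y'y}=-u_{yy'}$. For indexed targets $y_i$ we write $u_{ij}$, $n_{ij}$, and so on.

Each score is defined only up to an increasing transformation. The task is to choose all these transformations at once so that $u_{12}+u_{23}=u_{13}$, and then to show that the resulting cost governs the rule for arbitrary targets.

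\section{Characterization of consistent rules}
We first describe the partitions produced by a consistent rule. We then construct a cost near each point, and finally assemble the local costs.

\subsection{Cells of a consistent rule}
Fix a consistent rule. Let $F\subset\Omega$ be finite and let $A\subseteq\Omega$ have positive measure. A Borel map $T:A\to F$ is \emph{admissible} if $T=T_{\mu,T_\#\mu}$ for all $\mu\in\Pac$ with $\mu(A)=1$. Restrictions of admissible maps are admissible. By consistency, if $\nu$ has finite support then $T_{\mu,\nu}$ is admissible on the set where the density of $\mu$ is positive.

\begin{lemma}\label{ext}
(a) If $T,T':A\to F$ are admissible, $\mu\in\Pac$ and $\mu(A)=1$, then
\[\mu(T\ne T')\le|F|\,\|T_\#\mu-T'_\#\mu\|_1.\]
(b) If $A$ has compact closure in $\Omega$, every admissible $T:A\to F$ extends to an admissible map $\Omega\to F$.
\end{lemma}
\begin{proof}
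(a) For $y\ne y'$, draw an arc $y\to y'$ of weight $\mu(T=y,\,T'=y')$ when this number is positive. Suppose there is a directed cycle. A measure $\mu'\ll\mu$ that divides its mass equally among the corresponding sets has the same image under $T$ and $T'$. Hence $T=T'$ $\mu'$-a.e., which is absurd. An acyclic flow decomposes into paths with fewer than $|F|$ arcs and total weight $\frac12\|T_\#\mu-T'_\#\mu\|_1$.

(b) Let $N\supseteq A$ be compact, and let $\mu$ and $m$ be uniform on $A$ and $N$. Let $T_\varepsilon$ be the map selected for the pair $((1-\varepsilon)\mu+\varepsilon m,\,T_\#\mu)$. It is admissible on $N$, and $(T_\varepsilon)_\#\mu\to T_\#\mu$. Along a sequence $\varepsilon\to0$, the measures $(T_\varepsilon)_\#m$ converge to some $\nu$. By (a), $T_\varepsilon$ converges in measure to $T$ on $A$ and to $T_{m,\nu}$ on $N$. So $T_{m,\nu}$ extends $T$. Repeat along a compact exhaustion of $\Omega$. \qed
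\end{proof}

In Lemmas \ref{nest}--\ref{local} the rule is also regular. The \emph{cell} $C_y$ of an admissible map is the support in $\Omega$ of Lebesgue measure restricted to $T^{-1}(y)$. For a map defined on $\Omega$, the cells are closed and cover $\Omega$. Restricting to two targets gives
\begin{equation}\label{sep}
u_{yy'}(x)\le u_{yy'}(x')\qquad\text{for all }x\in C_y,\ x'\in C_{y'}.
\end{equation}
We say that $y$ and $y'$ are \emph{adjacent} if their cells meet. By \eqref{sep}, $u_{yy'}$ then takes a single value $t_{yy'}$ on $C_y\cap C_{y'}$, called the \emph{level} of the adjacency. The adjacency is \emph{simple} if $C_y\cap C_{y'}$ meets no third cell.

We often use the following operation. Suppose we are given $F'\subseteq F$ and finitely many incidences $x\in C_y$ with $y\in F'$. Restrict $T$ to the part of $T^{-1}(F')$ lying in small balls around these points, and extend by Lemma~\ref{ext}. The result is an admissible map $\Omega\to F'$ that keeps these incidences. We call this \emph{deleting} the other targets. In particular, we can keep all adjacencies within $F'$ and their levels.

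\begin{lemma}\label{nest}
Let $T:\Omega\to F$ be admissible. If $y_1,y_2,y_3$ are distinct and the adjacencies $y_1y_2$ and $y_2y_3$ are simple, then
\[\{u_{23}\ge t_{23}\}\subseteq\{u_{12}>t_{12}\}.\]
Consequently, the adjacencies along a cycle of length at least three cannot all be simple.
\end{lemma}
\begin{proof}
The set $C_1\cap C_2$ is a nonempty closed subset of $L_{12}=\{u_{12}=t_{12}\}$. Near any of its points only $C_1$ and $C_2$ are present, and by \eqref{sep} they occupy the two sides of $L_{12}$. So $C_1\cap C_2$ is also open in $L_{12}$, and therefore equals $L_{12}$. Likewise $C_2\cap C_3=L_{23}$. These two sets are disjoint subsets of $C_2$. Hence $u_{23}<t_{23}$ on $L_{12}$, and $u_{12}>t_{12}$ on $L_{23}$.

The set $H=\{u_{23}\ge t_{23}\}$ is connected, since a relatively open and closed part of $H$ that avoids $L_{23}$ would be open and closed in $\Omega$. As $H$ avoids $L_{12}$ and contains $L_{23}$, we get $u_{12}>t_{12}$ on $H$. Along a cycle of simple adjacencies, these inclusions would give $\{u_{12}\ge t_{12}\}\subseteq\{u_{12}>t_{12}\}$. \qed
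\end{proof}

\subsection{Construction of a local cost}
In this subsection we fix $x_0\in\Omega$. We normalize all scores to vanish at $x_0$, and evaluate normals at $x_0$. By $\cone$ we mean the closed convex cone generated by the given vectors.

\begin{lemma}\label{three}
Let $y_1,y_2,y_3$ be distinct.

(a) Some nontrivial nonnegative combination of $n_{12},n_{23},n_{31}$ vanishes. In particular, if $n_{12}$ and $n_{13}$ are independent, then $n_{23}\in\cone(n_{13},-n_{12})$.

(b) If $n_{12}$ and $n_{23}$ are independent, there is a $C^1$ function $B$ near $(0,0)$ such that $u_{13}=B(u_{12},u_{23})$ at every point of $\Omega$ where $u_{12}$ and $u_{23}$ are small.
\end{lemma}
\begin{proof}
We claim that $u_{12},u_{23},u_{31}$ cannot all be strictly larger at a point $x'$ than at a point $x$. Otherwise the same holds between two small balls $W'\ni x'$ and $W\ni x$. Give each ball mass $\frac12$ and each target mass $\frac13$. Each ball sends mass to at least two targets. If $W'$ sends mass to $y_i$, then by \eqref{sep} $W$ sends none to $y_{i+1}$, with indices modulo $3$. This leaves at most one target for $W$, a contradiction.

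So no vector has a positive inner product with all three normals, and (a) follows by separation.

For (b), let $\sigma$ be a local $C^1$ right inverse of $(u_{12},u_{23})$ with $\sigma(0,0)=x_0$, and put $B=u_{13}\circ\sigma$. Given $x$, let $x'=\sigma(u_{12}(x),u_{23}(x))$. If $u_{31}(x')\ne u_{31}(x)$, a small move of $x'$ gives the differences of all three scores the same strict sign. This contradicts the claim. \qed
\end{proof}

The essential constraint comes from four targets. Call $(y_0;y_1,y_2,y_3)$ a \emph{star} in either of two cases:
\begin{itemize}
\item $n_{01},n_{02},n_{03}$ are linearly independent;
\item they are pairwise independent and a combination of them with positive coefficients vanishes.
\end{itemize}
In the second case the star is \emph{planar}, and we rescale the scores so that $\sum_i\nabla u_{0i}(x_0)=0$. For a planar star and small $r\in\R^3$, consider the plane through $x_0$ spanned by the three normals. Let $x_{ij}(r)$ be its point near $x_0$ where $u_{0i}=r_i$ and $u_{0j}=r_j$. Put
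\[\Sigma=\{r\in\R^3:\ r_1+r_2+r_3>\tfrac12\textstyle\max_i|r_i|\}.\]
The next lemma says that the three boundaries leaving the corners of a small triangular cell are concurrent when prolonged.

\begin{lemma}\label{close}
For a planar star and small $r\in\Sigma$, there is $x^*\in\Omega$ such that $u_{ij}(x^*)=u_{ij}(x_{ij}(r))$ for $1\le i<j\le3$.
\end{lemma}
\begin{proof}
Let $\{i,j,k\}=\{1,2,3\}$. We have $u_{0k}(x_{ij})=-r_i-r_j+o(\|r\|)<r_k$. Moving slightly away from $x_{ij}$, we find a point $w_i$ at which $u_{0i}=r_i$, $u_{0j}<r_j$ and $u_{0k}<r_k$. Choose balls $W_i$ centered at $w_i$ so small that $\sup_{W_j}u_{0i}<\inf_{W_i}u_{0i}$ for $j\ne i$. Let $\mu$ have a positive density on their union, with
\[\mu(W_i)=\tfrac13,\qquad\mu(W_i\cap\{u_{0i}>r_i\})=\tfrac1{10}.\]
Let $\nu$ give mass $\frac1{10}$ to each of $y_1,y_2,y_3$ and the rest to $y_0$.

Since $\frac3{10}<\frac13$, every ball sends mass to $y_0$ under $T_{\mu,\nu}$. By \eqref{sep}, $y_i$ can then receive mass only from $W_i$, and it receives exactly $W_i\cap\{u_{0i}>r_i\}$. Extend this map to $\Omega$. Since $w_i\in C_0\cap C_i$, we have $C_0\subseteq\{u_{0i}\le r_i\}$ and $C_i\subseteq\{u_{0i}\ge r_i\}$ for each $i$.

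A point with $u_{0i}>r_i$, $u_{0j}<r_j$ and $u_{0k}<r_k$ can therefore lie only in $C_i$. Such points accumulate at $x_{ij}$, and by symmetry $x_{ij}\in C_i\cap C_j$. Now delete $y_0$. By Lemma~\ref{nest}, the three remaining cells have a common point $x^*$. The levels are unchanged, so $x^*$ has the stated property. \qed
\end{proof}

Call three distinct targets a \emph{triangle} if $n_{12},n_{23},n_{31}$ are pairwise independent and a combination of them with positive coefficients vanishes. The following lemma rules out degenerate configurations. It relies only on the lemmas above and is proved in the Supplementary material.

\begin{lemma}\label{dir}
(a) For every $y$ and every unit vector $e$, there are points $y'$ arbitrarily close to $y$ with $n_{yy'}=e$.

(b) Three distinct targets either form a triangle or have three parallel normals.
\end{lemma}

Consider a family $(s_y)_{y\in F}$ of germs at $x_0$ of $C^1$ functions vanishing at $x_0$. It \emph{fits} a pair $\{y,y'\}$ if $s_{y'}-s_y=f\circ u_{yy'}$ for some $C^1$ function $f$ with $f'>0$. It is a \emph{potential} on $F$ if it fits all pairs. Two potentials are \emph{equivalent} if $s'_y=\kappa s_y+\sigma$, where $\kappa>0$ and the germ $\sigma$ do not depend on $y$. A potential plays the role of $-c$ near $x_0$.

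\begin{lemma}\label{star}
(a) Any two potentials on a triangle are equivalent.

(b) Every star carries a potential, and each of its triples is a triangle.
\end{lemma}
\begin{proof}
(a) A potential gives an identity $h(B(a,b))=f(a)+g(b)$ near $(0,0)$. Hence $f'(a)/g'(b)=\partial_1B/\partial_2B$. This determines $f'$ and $g'$ up to a common factor.

(b) By Lemma~\ref{dir}, each triple $(y_0,y_i,y_j)$ is a triangle. So near $x_0$ we have $u_{ij}=G_{ij}(u_{0i},u_{0j})$, with $G_{ij}$ of class $C^1$ and $\partial_1G_{ij}<0<\partial_2G_{ij}$.

Write $n_{12}=\alpha n_{02}-\beta n_{01}$ and $n_{23}=\alpha'n_{03}-\beta'n_{02}$, with positive coefficients. A nontrivial relation $\xi n_{12}+\eta n_{23}=0$ would give a nontrivial relation among $n_{01},n_{02},n_{03}$ with coefficients $(-\xi\beta,\ \xi\alpha-\eta\beta',\ \eta\alpha')$. These cannot all have the same strict sign, so no such relation exists in a star. Thus $(y_1,y_2,y_3)$ is a triangle, and the function $B$ of Lemma~\ref{three} has positive partial derivatives near $(0,0)$.

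For all small $r\in\Sigma$,
\begin{equation}\label{assoc}
G_{13}(r_1,r_3)=B\big(G_{12}(r_1,r_2),\,G_{23}(r_2,r_3)\big).
\end{equation}
For a planar star this is Lemma~\ref{three}(b) at the point $x^*$ of Lemma~\ref{close}. For the other kind, evaluate at a point near $x_0$ where $u_{0i}=r_i$ for all $i$.

Choose a small $r^*$ with positive entries such that $G_{12}(r_1^*,r_2^*)=G_{23}(r_2^*,r_3^*)=0$. It lies in the open set $\Sigma$. Near $r^*$, use $a=G_{12}(r_1,r_2^*)$ and $b=G_{23}(r_2^*,r_3)$ as coordinates in place of $r_1$ and $r_3$. Differentiating \eqref{assoc} in $r_2$ at $r_2=r_2^*$ gives
\[\frac{\partial_1B(a,b)}{\partial_2B(a,b)}=\frac{-\partial_1G_{23}(r_2^*,r_3)}{\partial_2G_{12}(r_1,r_2^*)}=\frac{f'(a)}{g'(b)},\]
where $f'(a)=1/\partial_2G_{12}(r_1,r_2^*)$ and $g'(b)=-1/\partial_1G_{23}(r_2^*,r_3)$ are positive and continuous. Take $f(0)=g(0)=0$. Near $(0,0)$, the functions $B$ and $f(a)+g(b)$ have the same level curves. So $h(B(a,b))=f(a)+g(b)$ for a $C^1$ function $h$ with $h'>0$.

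Put $\Phi_{12}=f\circ G_{12}$, $\Phi_{23}=g\circ G_{23}$ and $\Phi_{13}=h\circ G_{13}$. By \eqref{assoc},
\[\Phi_{13}(r_1,r_3)=\Phi_{12}(r_1,r_2)+\Phi_{23}(r_2,r_3)\]
for all small $r\in\Sigma$. For a fixed small $\varepsilon>0$, this covers every $r\in(-\varepsilon/4,\varepsilon]^3$ with at least one entry equal to $\varepsilon$. Define
\[\phi_1(t)=-\Phi_{13}(t,\varepsilon),\quad\phi_2(t)=-\Phi_{23}(t,\varepsilon),\quad\phi_3(t)=\Phi_{13}(\varepsilon,t)-\Phi_{13}(\varepsilon,\varepsilon).\]
Setting in turn $r_3=\varepsilon$, $r_1=\varepsilon$ and $r_2=\varepsilon$, we get $\Phi_{ij}(r_i,r_j)=\phi_j(r_j)-\phi_i(r_i)$ for $ij=12,23,13$. The $\phi_i$ have positive derivatives and a common value at $0$. Hence $s_{y_0}=0$ and $s_{y_i}=\phi_i\circ u_{0i}-\phi_i(0)$ form a potential. \qed
\end{proof}

The potentials of different stars can be assembled. The proof is in the Supplementary material.

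\begin{lemma}\label{local}
Every finite set of targets carries a potential at $x_0$. If the set contains a triangle, the potential is unique up to equivalence. Consequently, the set $\Omega$ of all targets carries a potential at $x_0$, unique up to equivalence.
\end{lemma}

\subsection{The representation theorem}
\begin{theorem}\label{main}
A rule is consistent, stable and regular if and only if it is the OT rule of a regular cost. This cost is unique up to equivalence. Without stability, a consistent and regular rule still agrees with such an OT rule on all finitely supported targets.
\end{theorem}
\begin{proof}
The OT rule of a regular cost is consistent, because \eqref{dual} persists under reweighting. It is regular with scores $c(\cdot,y)-c(\cdot,y')$. It is stable because optimal couplings are unique and induced by maps~\cite[Corollary 5.23]{villani}. Conversely, consider a consistent and regular rule.

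\emph{Step 1: a global cost.} A potential on a finite set at a point $x$ is also, after subtracting constants, a potential at all nearby points. Moreover, a triangle at $x$ remains a triangle nearby. By Lemma~\ref{local}, for any finite set of targets the potential at $x$ thus represents the potentials at all points near $x$.

Fix targets $a\ne b$. The potential at $x$ gives $s_b-s_a=f_x\circ u_{ab}$, where $f_x$ is a germ at $u_{ab}(x)$, determined up to a positive affine transformation. Its class is locally constant along the level sets of $u_{ab}$. These are connected, so the class depends only on the level. Near each level, the classes are represented by a single function. On the interval $u_{ab}(\Omega)$ they therefore glue to one $C^1$ function $f$ with $f'>0$.

Normalize the potential at each $x$ by $s_a=0$ and $s_b=f\circ u_{ab}+\text{const}$, and put $p(x,y)=\nabla s_y(x)$. For $y\ne a$, the field $p(\cdot,y)$ is locally of the form $(\ell\circ u_{ay})\nabla u_{ay}$ with $\ell$ continuous. Since the level sets of $u_{ay}$ are connected, one function $\ell$ works on all of $\Omega$. So $p(\cdot,y)$ is a gradient on $\Omega$.

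The map $p$ is jointly continuous. Indeed, given $(x,y)$, Lemma~\ref{dir} provides $a',b'$ forming a triangle with $y$ at $x$. Near $(x,y)$, the point $p(x,y)$ is the intersection of the lines through $p(x,a')$ and $p(x,b')$ with the independent directions $n_{a'y}(x)$ and $n_{b'y}(x)$.

Define $c$ by $\nabla_xc=-p$ and $c(x_*,\cdot)=0$, for a fixed $x_*\in\Omega$. Integration along paths shows that $c$ is continuous. The gradient of $c(\cdot,y)-c(\cdot,y')$ is everywhere a positive multiple of $n_{yy'}$, so this difference is a strictly increasing function of $u_{yy'}$. Thus $c$ is regular, and from now on we take
\[u_{yy'}=c(\cdot,y)-c(\cdot,y').\]

\emph{Step 2: levels add up to zero along cycles.} We prove this for all admissible maps on $\Omega$, by induction on the length of a cycle of adjacent targets. Delete the targets outside the cycle. By Lemma~\ref{nest}, two consecutive cells and a third one have a common point. If the length is three, the levels are the values of the scores at this point, and their sum telescopes to zero. Otherwise the cycle has a chord, which splits it into two shorter cycles.

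\emph{Step 3: paths.} Let $y_0,\dots,y_m$ be a path of distinct adjacent targets, and let $x\in C_0$. We claim that
\begin{equation}\label{path}
u_{0m}(x)\le t_{01}+\dots+t_{m-1,m}.
\end{equation}
For $m=1$ this is \eqref{sep}. For larger $m$, delete the other targets while keeping $x\in C_0$. If the path now has a chord, Step 2 gives a shorter path with the same sum, and we use induction. Otherwise all its adjacencies are simple. Starting from $u_{01}(x)\le t_{01}$, Lemma~\ref{nest} then gives $u_{i,i+1}(x)\le t_{i,i+1}$ for all $i$. Summing yields \eqref{path}.

\emph{Step 4: optimality.} Let $\nu$ have finite support, and extend $T_{\mu,\nu}$ to $\Omega$. The adjacency graph is connected because $\Omega$ is. By Step 2, there is $\psi$ with $t_{yy'}=\psi(y)-\psi(y')$ on its edges. By \eqref{path}, every $x\in C_y$ satisfies $c(x,y)-\psi(y)\le c(x,y')-\psi(y')$ for all $y'$ in the support of $\nu$. This is \eqref{dual}, so $T_{\mu,\nu}$ is the optimal map. If the rule is stable, approximation by finitely supported measures extends this to every $\nu\in\Pc$.

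\emph{Step 5: uniqueness.} Another regular cost $c'$ for the rule also gives a potential at every point. By Lemma~\ref{local}, $\nabla_x[c'(x,y)-c'(x,a)]=\kappa(x)\nabla_x[c(x,y)-c(x,a)]$ for all $y$, with $\kappa>0$ locally constant. So $\kappa$ is constant and $c'\sim c$. \qed
\end{proof}

Theorem~\ref{main} changes the status of the main modeling assumption behind OT methods. Within its hypotheses, the shifts that a rule recovers are exactly the optimal maps of one fixed cost. By Remark~\ref{ident}, the same holds for any identifiable shift model that explains all pairs of domains and yields a stable and regular rule. The choice of the cost is the only freedom left to the designer.

\subsection{Rules with symmetries}
Let now $\Omega=\R^d$. A rule \emph{commutes} with a pair $(\tau,\tau')$ of affine bijections if $T_{\tau_\#\mu,\tau'_\#\nu}=\tau'\circ T_{\mu,\nu}\circ\tau^{-1}$ for all $\mu,\nu$. Commuting with all pairs of translations means that centering the domains does not affect the matching. The next theorem does not assume regularity.

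\begin{theorem}\label{trans}
A rule is consistent, stable and commutes with all pairs of translations if and only if it is the OT rule of $\|x-Ay\|^2$ for an invertible matrix $A$. If moreover $T_{\mu,\mu}=\mathrm{id}$ for all $\mu$, the cost is equivalent to a squared Mahalanobis distance. If in addition the rule commutes with $(Q,Q)$ for all orthogonal $Q$, then $T_{\mu,\nu}$ is the Brenier map.
\end{theorem}
\begin{proof}
The ``if'' part is clear. Conversely, fix $y\ne y'$ and consider the sets $E=T^{-1}(y')$, for admissible $T:\R^d\to\{y,y'\}$, modulo null sets. This family is invariant under translations. It is totally ordered by inclusion, since the graph in the proof of Lemma~\ref{ext} has no cycle of length two.

Take a member $E$ other than $\emptyset$ and $\R^d$, and let $P=\{v:E+v\subseteq E\}$. This is a closed semigroup with $P\cup(-P)=\R^d$ and $P\ne\R^d$. If $v\in P$ and $k\ge1$, then $v/k\in P$. Otherwise $-v/k\in P$, and then $v/k=v+(k-1)(-v/k)\in P$ after all. So $P$ is a closed convex cone, and hence a half-space $\{\langle n,v\rangle\ge0\}$. It follows that $E$ is a half-space with normal $n$. Since the family is nested, $n=n_{yy'}$ does not depend on $E$. Stability, applied to the uniform measure on a ball and the target $\frac12(\delta_y+\delta_{y'})$, shows that $n_{yy'}$ is continuous. The rule is therefore regular, with linear scores. Let $c$ be its cost.

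By uniqueness, $c(x+v,y+w)\sim c(x,y)$ for all $v,w$. Taking $w=0$ gives
\[\nabla_xc(x,0)-\nabla_xc(x,y)=\kappa(x)\phi(y),\]
where $\kappa>0$, and $\phi$ is continuous and injective with $\phi(0)=0$. By invariance of domain, the image of $\phi$ is open. Since $\kappa\,\phi(y)$ is a gradient in $x$, the function $\kappa$ is constant along $\phi(y)^\perp$ for each $y\neq0$. So $\kappa$ is constant, and $c\sim-\langle x,\phi(y)\rangle$.

Taking $v=0$ now gives $\phi(y+w)=\phi(w)+\gamma(w)\phi(y)$ for a scalar $\gamma(w)$. By symmetry this also equals $\phi(y)+\gamma(y)\phi(w)$. For $w\ne0$, choosing $\phi(y)$ independent of $\phi(w)$ gives $\gamma(w)=1$. Thus $\phi$ is additive and continuous, so $\phi(y)=Ay$ with $A$ invertible, and $c\sim\|x-Ay\|^2$.

The map $AT_{\mu,\nu}$ is then the gradient of a convex function~\cite{brenier}. If $T_{\mu,\mu}=\mathrm{id}$, it follows that $A$ is symmetric positive definite, and $c\sim\langle x-y,A(x-y)\rangle$. Finally, orthogonal invariance gives $Q^\top AQ=\kappa_QA$ with $\kappa_Q>0$. Determinants give $\kappa_Q=1$, so $A$ is scalar. \qed
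\end{proof}

The Wasserstein costs appear when the same transformation is applied to both domains.

\begin{corollary}\label{power}
A consistent, stable and regular rule commutes with $(\tau,\tau)$ for every similarity $\tau$ of $\R^d$ if and only if it is the OT rule of $\pm\|x-y\|^p$ for some $p>1$.
\end{corollary}
\begin{proof}
These costs have the stated invariance. Conversely, by uniqueness, $c(\tau x,\tau y)$ equals $\kappa(\tau)c(x,y)$ up to functions of one variable. The factor $\kappa$ is multiplicative. So it equals $1$ on reflections, and hence on isometries. Put
\[D(x,y)=\tfrac12[c(x,y)+c(y,x)-c(x,x)-c(y,y)],\qquad J(x,y)=c(x,y)-c(y,x),\]
and $V(x,y,z)=J(x,y)+J(y,z)+J(z,x)$. Adding functions of one variable to $c$ changes neither $D$ nor $V$, so $\tau$ multiplies both by $\kappa(\tau)$.

By reflection, $V$ vanishes on isosceles triples. Using the circumcenter $o$ and the identity $V(x,y,z)=V(o,x,y)+V(o,y,z)+V(o,z,x)$, it vanishes on noncollinear triples, and by continuity everywhere. Hence $J(x,y)=J(x,0)-J(y,0)$ and $c\sim D$.

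Now $D(x,y)=k(\|x-y\|)$, where $k$ is continuous, not identically zero, $k(0)=0$, and $k(t\,\cdot)$ is a positive multiple of $k$ for each $t>0$. So $k(r)=k(1)r^p$ with $p>0$. The scores are $C^1$, which forces $p>1$. \qed
\end{proof}

\section{Multi-source domain adaptation}
For several sources, it was proposed in~\cite{redko} to move the data to an intermediate distribution, their barycenter, and from there to the target. One would like a rule for which an intermediate stop is harmless, that is,
\begin{equation}\label{route}
T_{\rho,\nu}\circ T_{\mu,\rho}=T_{\mu,\nu}\qquad\text{for all }\mu,\rho,\nu\in\Pac.
\end{equation}
We show that this fails as badly as possible for every consistent and stable rule. Here $\Omega$ is again general, and regularity is not assumed.

\begin{theorem}\label{multi}
For every consistent and stable rule there are $\mu,\rho\in\Pac$ and $\nu=\frac12(\delta_y+\delta_{y'})$ such that
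\[T_{\rho,\nu}(T_{\mu,\rho}(x))\ne T_{\mu,\nu}(x)\quad\text{for $\mu$-almost every }x.\]
In particular, no consistent and stable rule satisfies \eqref{route}.
\end{theorem}
\begin{proof}
Fix $m\in\Pac$. Let $y_t,y'_t$, for $0\le t\le\pi$, be antipodal points that make half a turn on a small circle in $\Omega$. Put $\nu_t=\frac12(\delta_{y_t}+\delta_{y'_t})$. Let $\ell_t$ equal $1$ where $T_{m,\nu_t}=y_t$, and $-1$ elsewhere. By stability, $\int\ell_0\ell_t\,dm$ is continuous in $t$. It goes from $1$ to $-1$, so it vanishes at some $t$. The four values of $(\ell_0,\ell_t)$ then have probability $\frac14$ each.

Let $\mu_0$ and $\rho_0$ be $m$ conditioned on $\{\ell_0=\ell_t\}$ and on $\{\ell_0\ne\ell_t\}$, and let $S=T_{\mu_0,\rho_0}$. At almost every point, $S$ changes exactly one of the two signs. So for some $s\in\{0,t\}$, the set $E=\{\ell_s\circ S=-\ell_s\}$ has positive $\mu_0$-measure. Since $\ell_s$ has mean zero under both $\mu_0$ and $\rho_0$, we have $\int_E\ell_s\,d\mu_0=0$.

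Let $\mu$ be $\mu_0$ conditioned on $E$, and put $\rho=S_\#\mu$ and $\nu=\nu_s$. Both $\mu$ and $\rho$ are absolutely continuous with respect to $m$ and give $\ell_s$ mean zero. By consistency, $T_{\mu,\nu}$ and $T_{\rho,\nu}$ are restrictions of $T_{m,\nu}$, and $T_{\mu,\rho}=S$. This proves the first claim.

Finally, replace the two atoms by uniform measures on shrinking balls. By stability, the two routes end in different balls with probability tending to $1$, which contradicts \eqref{route}. \qed
\end{proof}

Any two of consistency, stability and \eqref{route} can hold together. OT has the first two. Monotone rearrangement through a Borel bijection $\Omega\to\R$ is consistent and satisfies \eqref{route}. The rule $T_{m,\nu}\circ T_{\mu,m}$, built from Brenier maps and a fixed $m\in\Pac$, is stable and satisfies \eqref{route}.

The theorem also bears on the Knothe--Rosenblatt coupling suggested in~\cite{redko}. Between densities, it is the unique increasing triangular transport~\cite{bogachev}, so it is consistent and satisfies \eqref{route}. It is therefore not the restriction of any consistent and stable rule.

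\section{Comparison to other existing results}
The results that link OT to DA start from a cost. The bounds of~\cite{redko} fix a Wasserstein distance. Courty et al.~\cite{courty} show that quadratic OT recovers positive definite affine shifts, and Luo and Zhang~\cite{luo} study which translation-invariant costs have this property. Inverse OT~\cite{gonzalez,peyre} identifies the cost under the assumption that the observations come from an OT problem. Holroyd, Janson and W\"astlund~\cite{holroyd} show that powers and logarithms are the only scale-invariant costs among functions of the distance; Corollary~\ref{power} ends with a computation of the same kind. De Lara and Ganassali~\cite{delara} ask what makes a good matching and compare three specific constructions, noting that Brenier maps are not closed under composition. In Theorems~\ref{main} and~\ref{trans}, by contrast, the existence of a cost is the conclusion, and Theorem~\ref{multi} covers all consistent and stable rules at once. We know of no earlier characterization of this kind for transport maps.

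Consistency alone does not imply optimality. On finite spaces, consistent rules for selecting couplings correspond to triangulations of a product of two simplices. Those that come from a cost are the coherent triangulations, and noncoherent ones exist already for four source and four target points~\cite{deloera}.

On $\R^2$, consider the rule for finite targets that sorts by the first coordinate and breaks ties between targets by the second. It is a limit of OT rules, in the spirit of~\cite{carlier}. It is consistent and has linear scores, but its normals are discontinuous. For the targets $(0,0)$, $(0,1)$ and $(1,0)$, two of the three cost differences would have to depend only on $x_1$, while the third would be strictly monotone in $x_2$. So this rule is not the unique optimum of any continuous cost. Continuity of the normals thus cannot be dropped from the last statement of Theorem~\ref{main}.

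Several ideas in the proofs have predecessors. Deriving an additive objective from a consistency axiom is a theme of fair division~\cite{young}. Identity \eqref{assoc} is a closure condition in the sense of web geometry~\cite{blaschke}, and we solve it by the classical use of ratios of partial derivatives~\cite{leontief}. Aurenhammer~\cite{aurenhammer} showed that simple polyhedral cell complexes in dimension at least three are power diagrams; our cells are curved, and the plane is included. Steps 2 and 3 of the proof of Theorem~\ref{main} parallel the theorem of Saks and Yu~\cite{saks}, which passes from pairs to cycles for a given linear valuation on a convex domain. The form of Theorem~\ref{multi} is modeled on Kleinberg's impossibility theorem for clustering~\cite{kleinberg}.

\section{Conclusion}
We asked whether DA by transport has a real alternative to OT. For stable and regular rules whose success does not depend on the weighting of the population, it has none. Commuting with translations of each domain makes regularity automatic and leaves only quadratic costs. When several domains are involved, consistency and stability make dependence on the route unavoidable.

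Some questions remain open. Theorem~\ref{main} requires $C^1$ scores, so it does not cover unsmoothed metric costs such as the kernel distance of~\cite{redko}. We also do not know whether connectedness of the level sets can be dropped. Finally, it would be useful to know whether an approximately consistent rule must be close to an OT rule.

\appendix
\section*{Supplementary material}
We prove the two lemmas deferred from Section 3.2. The point $x_0$ is fixed throughout.

\section{Proof of Lemma~\ref{dir}}
(a) For small $\varepsilon>0$, the maps $v\mapsto n_{y-t\varepsilon v,\,y+\varepsilon v}$, $0\le t\le1$, form a homotopy of self-maps of the unit sphere. At $t=1$ the map is odd, so it has odd degree by Borsuk's theorem. The map at $t=0$ is therefore onto.

\medskip\noindent
(b) If all coefficients in Lemma~\ref{three}(a) are positive, the claim is immediate. If one vanishes, we can name the three targets $y,y',a$ so that $n_{ya}=n_{y'a}=:e$. We assume that $w=n_{yy'}\ne\pm e$ and derive a contradiction. Let $Z=\{z\ne a:n_{za}=e\}$.

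\emph{Step 1: $Z$ has an interior point.} Choose $v\perp e$ with $\langle v,w\rangle>0$. By (a), there is $z$ close to $y$ with $n_{yz}=w$, and then $n_{y'z}$ is close to $-w$. So on a nonempty open set of points $z$ we have $\langle v,n_{yz}\rangle>0>\langle v,n_{y'z}\rangle$. For these points, Lemma~\ref{three}(a) gives
\[n_{za}\in\cone(e,-n_{yz})\cap\cone(e,-n_{y'z}).\]
Taking the inner product with $v$ shows that $n_{za}=e$.

\emph{Step 2: if $(y_0;y_1,y_2,y_3)$ is a star with $n_{12}=n_{02}$ and $n_{32}\ne n_{02}$, then $n_{13}=n_{03}$.} We have $n_{32}\in\cone(n_{02},-n_{03})$. So $n_{12}$ and $n_{23}$ are independent, and they span the same plane as $n_{02}$ and $n_{03}$. By Lemma~\ref{three}, $n_{13}$ lies in this plane, and $n_{13}=\alpha n_{03}-\beta n_{01}$ with $\alpha,\beta\ge0$. If the star is not planar, this forces $\beta=0$.

If it is planar, apply Lemma~\ref{close} with $r=(\varepsilon,\varepsilon,\varepsilon)$, followed by Lemma~\ref{three}(b). We get
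\[u_{13}(x_{13})=B(u_{12}(x_{12}),u_{23}(x_{23})).\]
Here $x_{ij}=x_0+\varepsilon v_{ij}+o(\varepsilon)$, where the inner products of $v_{ij}$ with $\nabla u_{0i},\nabla u_{0j},\nabla u_{0k}$ are $1,1,-2$. In particular, $v_{12}-v_{23}$ is orthogonal to $n_{02}=n_{12}$. To first order in $\varepsilon$,
\[\langle\nabla u_{13},v_{13}\rangle=\partial_1B\,\langle\nabla u_{12},v_{12}\rangle+\partial_2B\,\langle\nabla u_{23},v_{23}\rangle=\langle\nabla u_{13},v_{23}\rangle.\]
So $v_{13}-v_{23}$ is orthogonal to $n_{13}$. It is also orthogonal to $n_{03}$, but not to $n_{01}$. Hence $\beta=0$ again.

\emph{Step 3: contradiction.} Let $S$ be a connected component of the interior of $Z$, and let $b\notin Z\cup\{a\}$. Suppose that $y_0\in S$ and $n_{y_0b}\ne\pm e$. By (a), choose $y_1\in S$ so that $(y_0;y_1,a,b)$ is a star, planar if $d=2$ and not planar if $d\ge3$. It remains a star when $y_0$ moves slightly, and Step 2 gives $n_{y_0b}=n_{y_1b}$. Thus the continuous map $z\mapsto n_{zb}$ is locally constant on $S$ wherever it differs from $\pm e$. Since $S$ is connected, the map is constant.

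Let $\partial S$ be the boundary of $S$ in $\Omega$. Every point of $\partial S$ other than $a$ is a limit of points outside $Z\cup\{a\}$, since otherwise it would belong to $S$. So for every $b\in\partial S$, the map $z\mapsto n_{zb}$ takes a constant value $D(b)$ on $S$. For distinct $b,b'\in\partial S$, continuity gives
\[D(b)=n_{b'b}=-n_{bb'}=-D(b').\]
Hence $\partial S$ has at most two points. Since $d\ge2$, the set $\Omega\setminus\partial S$ is connected, so it equals $S$. Then $n_{za}=e$ for all $z\ne a$, which contradicts (a). \qed

\section{Proof of Lemma~\ref{local}}
For a family of germs $(s_y)$, write $p(y)=\nabla s_y(x_0)$. If the family fits $\{y,y'\}$, then $p(y')-p(y)$ is a positive multiple of $n_{yy'}$. Say that four points of $\R^d$ are in \emph{star position} if they are affinely independent, or if one lies strictly inside the nondegenerate triangle formed by the other three.

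\emph{Step 1: five pairs imply the sixth.} Suppose a family on $\{a,b,y,y'\}$ fits all pairs except possibly $\{y,y'\}$, and its four gradients are in star position. We claim that it fits $\{y,y'\}$ too.

First, the four targets form a star. This is clear if the gradients are affinely independent, or if the inner point is $p(a)$ or $p(b)$. Otherwise, say the inner point is $p(y)$. By Lemma~\ref{dir}, $(a,y,y')$ is a triangle, so $n_{yy'}$ is a positive combination of $n_{ya}$ and $n_{ay'}$. It therefore points to the side of the line $p(y)p(a)$ that contains $p(y')$. The same holds for the line $p(y)p(b)$. Hence $-n_{yy'}$ is a positive combination of $n_{ya}$ and $n_{yb}$, and $(y;a,b,y')$ is a star.

By Lemma~\ref{star}, this star carries a potential, and our family is equivalent to it on each of the triangles $(a,b,y)$ and $(a,b,y')$. The two equivalences coincide because the triangles share $a$ and $b$. This proves the claim.

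\emph{Step 2: a candidate.} Let $F$ be finite. By Lemma~\ref{dir}(a), choose $a,b\notin F$ so that $F$ lies in the open set
\[O=\{y\ne a,b:\ n_{ay}\ne\pm n_{ab}\}.\]
For $y\in O$, the triple $(a,b,y)$ is a triangle. It lies in a star $(a;b,y,z)$: take $n_{az}$ opposite to $n_{ab}+n_{ay}$. So it carries a unique potential with $s_a=0$ and $\nabla s_b(x_0)=n_{ab}$.

The germ $s_b$ does not depend on $y$. Indeed, by Lemma~\ref{star} it is the same for $y$ and $z$ whenever $(a;b,y,z)$ is a star. If $d\ge3$, any two points $y,y'\in O$ share such a partner $z$: take $n_{az}$ outside two given planes. If $d=2$, let $\theta(y)\in(-\pi,\pi)\setminus\{0\}$ be the angle from $n_{ab}$ to $n_{ay}$. All these angles occur, and $(a;b,y,z)$ is a star exactly when $|\theta(y)-\theta(z)|>\pi$. Two points whose angles have the same sign share a partner, and partners have angles of opposite signs. So all points of $O$ are joined by chains of partners.

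We obtain a family on $O\cup\{a,b\}$ that fits every pair containing $a$ or $b$. For $y\in O$, the point $p(y)$ is the intersection of the lines through $p(a)$ and $p(b)$ with directions $n_{ay}$ and $n_{by}$. So $p$ is continuous on $O$. It is also injective: if $p(y)=p(y')$ with $y\neq y'$, Lemma~\ref{dir}(b) makes $n_{yy'}$ parallel to both $n_{ay}$ and $n_{by}$, which is impossible. By invariance of domain, $p(O)$ is open. From now on we identify each target with its image under $p$.

\emph{Step 3: all pairs $y,y'\in O$ are fitted.} By Step 1, this holds when $a,b,y,y'$ are in star position.

Let $d\ge3$. One of $a,b$, say $a$, is off the line $yy'$. Choose $z\in O$ outside the planes $aby$, $aby'$ and $ayy'$. Then $\{z,y\}$ and $\{z,y'\}$ are fitted, and Step 1 applies to $a,z,y,y'$.

Let $d=2$, and suppose first that $y$ and $y'$ are on the same side of the line $ab$. The open triangles $aby$ and $aby'$ contain a common point $z\in O$. To see this, fix a small angle of the appropriate sign, and use Lemma~\ref{dir}(a) to let $z$ tend to $a$ in $\Omega$ with this value of $\theta(z)$. Then $n_{bz}\to n_{ba}$, so $p(z)\to p(a)$. Since $p(O)$ is open, we may take $z$ off the line $yy'$, and then choose $z'\in O$ close to $z$ and strictly inside the triangle $zyy'$. The four pairs joining $\{z,z'\}$ to $\{y,y'\}$ are fitted. Moreover, $z'-z$ is a positive combination of $y-z$ and $y'-z$, and hence of $z-a$ and $z-b$. So $z$ is inside the triangle $abz'$, and $\{z,z'\}$ is fitted. Step 1 now applies to $z,z',y,y'$.

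Suppose next that $y$ and $y'$ are on opposite sides. Let $U$ be the set of $z\in O\setminus\{y\}$ on the side of $y$ with $|\theta(z)-\theta(y')|>\pi$. It is open and nonempty. For $z\in U$, the point $a$ is inside the triangle $bzy'$, so $\{z,y'\}$ is fitted. All pairs in $U\cup\{y\}$ are fitted, by the previous case. Choose $z\in U$ off the line $yy'$ and $z'\in U$ strictly inside the triangle $zyy'$, and apply Step 1 again. Thus $F$ carries a potential.

\emph{Step 4: uniqueness.} Suppose $F$ contains a triangle. Under any potential on $F$, the gradient at any other $y\in F$ is off at least one of the three side lines of this triangle. So $y$ forms a triangle with two of its vertices. By Lemma~\ref{star}(a), the potential is determined by its restriction to the given triangle, which is unique up to equivalence.

Finally, fix a triangle and a potential on it. Its extensions to finite sets of targets are unique, hence compatible, and together they define a potential on $\Omega$. \qed

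\end{document}
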